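# The Least Outage Probability of MIMO-MRC in Transmit-Correlated Rician Fading with a Strong Rank-1 Line of Sight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far transmit correlation and its alignment with the line-of-sight (LoS) path can reduce the outage probability of multiple-input multiple-output maximum-ratio combining (MIMO-MRC). We consider $m\ge2$ transmit and $n\ge2$ receive antennas, a rank-1 mean, and a Rician factor $K$ above an absolute constant. Write the normalized signal-to-noise ratio (SNR) threshold as $m(nK+s)/(K+1)$. For $s\ge1+C\sqrt{(\log K)/K}$, with $C$ absolute, we prove that the least outage over all transmit correlation matrices is exactly a Marcum $Q$ expression. Only full correlation along the LoS attains it. The constant $1$ is best possible. For each fixed $s\in(0,1)$, the least outage decays exponentially in $m$, and we find its limit as $K\to\infty$ with $m,n$ fixed. For the $2\times2$ link at large $K$, the best alignment therefore changes at the threshold $4-(2+o(1))/K$, which lies below the value $4$ given by the known Gaussian approximation.

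## I. Introduction

The SNR of a MIMO-MRC link is proportional to the maximum eigenvalue of the channel Gram matrix. In Rician fading, transmit correlation can either raise or lower the outage probability, depending on how its eigenvectors are placed relative to the LoS path. It is natural to ask how much can be gained from the most favorable correlation.

The outage probability is known for uncorrelated Rician fading [1], [2] and for correlated Rayleigh fading [3]. For correlated Rician fading, series for small dimensions appear in [4] and high-SNR asymptotics in [5]. Dharmawansa, Kahatapitiya, Atapattu and Tellambura [6] gave an exact series for the $2\times2$ link with rank-1 mean, together with a Gaussian approximation for large $K$. That approximation has a critical normalized threshold of $4$. Above it the LoS should lie along the leading eigenvector of the correlation matrix, and below it along the least eigenvector. The approximation is derived for a fixed correlation matrix, so it does not bound the outage over all such matrices.

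The closest extremal results concern scalar quadratic forms. Székely and Bakirov [7] found the extremal probabilities of central Gaussian quadratic forms. Abbe, Huang and Telatar [8] minimized the Rayleigh outage for one receive antenna, and Bouton *et al.* [9] studied a Rician power allocation problem, also for one receive antenna. A theorem of Roosta-Khorasani and Székely [10] implies that full correlation minimizes the cumulative distribution function (c.d.f.) of the trace of a central Wishart matrix, at thresholds sufficiently above its mean. Below the mean channel power, however, the trace gives no positive lower bound that is uniform in the number of transmit antennas.

Here we minimize the c.d.f. of the maximum eigenvalue itself, with a rank-1 mean and $K$ above an absolute constant. To our knowledge, this is the first exact minimization of the Rician MIMO-MRC outage over correlation matrices. It extends below the mean channel power, down to a barrier that we locate, and it covers arbitrarily small outage levels as $n/K$ grows. Explicit channels show that the barrier cannot be lowered.

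Two ideas are borrowed. Writing optimality conditions in terms of added exponential variables comes from [7], [8]. Our comparison of the eigenvalue with a quadratic form is a non-asymptotic relative of the small-noise expansions in [11].

The notation is as follows. The Hermitian transpose is $(\cdot)^\dagger$, the Euclidean or Frobenius norm is $\|\cdot\|$, and $\mathbf e_1$ is the first coordinate vector. All complex Gaussian noise is circularly symmetric. We write $\Gamma_k$ for a gamma variable with shape $k$ and unit scale, and $N$ for an independent standard real normal variable with c.d.f. $\Phi$. The generalized Marcum function is $Q_n$. The constants $C,C_1,C_2,K_0$ and those implied by $O(\cdot)$ are absolute.

## II. Lower Bound on the CDF of the Maximum Eigenvalue

This section states the bound and the examples that limit its range. We begin with the ensemble.

**Definition 1.** Let $m,n\ge2$, $K>0$ and $a=nK$. Fix unit vectors $\mathbf u\in\mathbb C^n$ and $\mathbf v\in\mathbb C^m$. For $\boldsymbol\Psi\succeq\mathbf 0$ with $\operatorname{tr}\boldsymbol\Psi=1$, put

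$$\mathbf X=\sqrt a\,\mathbf u\mathbf v^\dagger+\mathbf G\boldsymbol\Psi^{1/2},\qquad \mathbf W=\mathbf X^\dagger\mathbf X,$$

where $\mathbf G$ is $n\times m$ with independent $\mathcal{CN}(0,1)$ entries. Let $\lambda_{\max}$ be the maximum eigenvalue of $\mathbf W$, and define

$$F_{\boldsymbol\Psi}(x)=\Pr(\lambda_{\max}\le x),\qquad F_*(x)=\inf_{\boldsymbol\Psi}F_{\boldsymbol\Psi}(x).$$

Throughout, $x=a+s$, $\tau=\mathbf v^\dagger\boldsymbol\Psi\mathbf v$ and $\delta=1-\tau$. The mean of $\operatorname{tr}\mathbf W$ corresponds to $s=n$.

For $s>0$ the event $\lambda_{\max}=x$ has probability zero, since each ray from the origin in $\mathbf G$-space meets it at most once. Hence $F_{\boldsymbol\Psi}(x)$ is continuous in $\boldsymbol\Psi$. The infimum is then attained, and restricting it to $\boldsymbol\Psi\succ\mathbf 0$ does not change its value.

### A. The Extremal Correlation Matrix

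By unitary invariance we may take $\mathbf u$ and $\mathbf v$ to be first coordinate vectors. Partition $\mathbf X$ and name the norms of its blocks:

$$\mathbf X=\begin{pmatrix}h_1&\mathbf h_\perp\\ \mathbf z&\mathbf Z\end{pmatrix},\qquad \begin{pmatrix}r&b\\ c&d\end{pmatrix}=\begin{pmatrix}|h_1|&\|\mathbf h_\perp\|\\ \|\mathbf z\|&\|\mathbf Z\|\end{pmatrix}.$$

Let $\lambda$ be the squared operator norm of the second matrix. Then $\lambda\ge\lambda_{\max}$ and $\lambda\ge r^2$. Its characteristic equation rearranges to

$$(\lambda-r^2-b^2-c^2)(\lambda-d^2)=d^2(b^2+c^2)+2rbcd-b^2c^2.$$

Consequently, whenever $\rho=d/r\le1/\sqrt2$,

$$\lambda_{\max}\le r^2+b^2+c^2+2\rho^2(b^2+c^2)+4\rho bc. \tag{1}$$

Thus the power in $\mathbf Z$, which counts fully in the trace, contributes little to $\lambda_{\max}$ when the LoS is strong. This leads to the main result.

**Theorem 1.** *There are absolute constants $C$ and $K_0$ such that the following holds, with $\eta_K=C\sqrt{(\log K)/K}$. Let $m,n\ge2$, $K\ge K_0$ and $s\ge1+\eta_K$. Then every $\boldsymbol\Psi$ in Definition 1 satisfies*

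$$F_{\boldsymbol\Psi}(x)\ \ge\ 1-Q_n\big(\sqrt{2a},\sqrt{2x}\big), \tag{2}$$

*with equality if and only if $\boldsymbol\Psi=\mathbf v\mathbf v^\dagger$. For $s>n+2$, the same conclusion holds for every $K\ge2$.*

*Proof:* See Appendix B. ∎

### B. Sharpness of the Range

The next theorem shows that the constant $1$ in the condition on $s$ cannot be reduced, for any antenna configuration.

**Theorem 2.** *Let $m,n\ge2$.*

*(i) For every $K>0$, we have $F_*(a+s)=0$ if $s\le0$, and*

$$F_*(a+s)\le\big(se^{1-s}\big)^{m-1}\quad\text{if }0<s<1.$$

*(ii) For fixed $m$, $n$ and $s\in(0,1)$,*

$$\lim_{K\to\infty}F_*(a+s)=\ell_m(s):=\min_{\sigma\ge0}\Pr\Big(\sigma N+\frac{\Gamma_{m-1}}{m-1}\le s\Big)<\frac12 .$$

*If $m=2$, the least eigenvalue of every minimizing $\boldsymbol\Psi$ is of exact order $1/K$ in this limit.*

*Proof:* See Appendix C. ∎

The right side of (2) is positive and does not depend on $m$. It tends to $1/2$ as $K\to\infty$ with $n$ and $s$ fixed. So for each $s\in(0,1)$, inequality (2) fails at every $K$ once $m$ is large, and at every $m$ once $K$ is large.

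Theorem 1 cannot be obtained from $\lambda_{\max}\le\operatorname{tr}\mathbf W$. Indeed, take $\boldsymbol\Psi=(\mathbf I-\mathbf v\mathbf v^\dagger)/(m-1)$ and let $m\to\infty$. Then $\operatorname{tr}\mathbf W\to a+n$ in probability, so its c.d.f. tends to zero for every $s<n$.

## III. Performance of MIMO Beamforming

We now apply these results to the model of [6], with general antenna numbers:

$$\mathbf H=\sqrt{\frac K{K+1}}\,\bar{\mathbf H}+\sqrt{\frac1{K+1}}\,\mathbf G\mathbf T^{1/2}.$$

Here $\bar{\mathbf H}=\sqrt{mn}\,\mathbf u\mathbf v^\dagger$, and the transmit correlation matrix satisfies $\mathbf T\succeq\mathbf 0$ and $\operatorname{tr}\mathbf T=m$. With perfect channel knowledge at both ends and transmit SNR $\bar\gamma$, the output SNR is $\gamma=\bar\gamma\lambda_{\max}(\mathbf H^\dagger\mathbf H)$.

### A. Outage Probability

Let $y=\gamma_{\rm th}/\bar\gamma$ and $P_{\rm out}(y)=\Pr(\gamma<\gamma_{\rm th})$. The matrix $\sqrt{(K+1)/m}\,\mathbf H$ has the form in Definition 1 with $\boldsymbol\Psi=\mathbf T/m$, and the thresholds are related by $y=m(nK+s)/(K+1)$.

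**Corollary 1.** *Let $m,n\ge2$, $K\ge K_0$ and $y\ge m(nK+1+\eta_K)/(K+1)$. For every $\mathbf T$ and every rank-1 LoS direction,*

$$P_{\rm out}(y)\ge1-Q_n\Big(\sqrt{2nK},\sqrt{2(K+1)y/m}\Big), \tag{3}$$

*with equality if and only if $\mathbf T=m\mathbf v\mathbf v^\dagger$.*

By Theorem 2(i), no positive bound independent of $m$ exists at any fixed $s<1$. The barrier is therefore at $m(nK+1)/(K+1)$, which is smaller than the mean channel power $mn$ by $m(n-1)/(K+1)$.

For $s<n$, Chernoff's inequality bounds the right side of (3) by $\exp\{-(n-s)^2/(2n(2K+1))\}$. Corollary 1 thus identifies the best channel at very small outage levels when $n\gg K$.

### B. The Effect of Correlation for Large $K$

For $m=n=2$ we have $y=4-(4-2s)/(K+1)$, and the theorems give the following.

| Threshold and Rician factor | Least outage | Best correlation |
|---|---|---|
| $y\le4-\frac4{K+1}$, any $K$ | $0$ | $\mathbf T=2(\mathbf I-\mathbf v\mathbf v^\dagger)$ attains it |
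| $y=4-\frac{4-2s}{K+1}$, fixed $s\in(0,1)$, $K\to\infty$ | tends to $\ell_2(s)$ | $\lambda_{\min}(\mathbf T)$ of order $1/K$ |
| $y\ge4-\frac{2(1-\eta_K)}{K+1}$, $K\ge K_0$ | $1-Q_2\big(2\sqrt K,\sqrt{(K+1)y}\big)$ | only $\mathbf T=2\mathbf v\mathbf v^\dagger$ |

Explicitly,

$$\ell_2(s)=\min_{\sigma>0}\Big[\Phi\Big(\frac s\sigma\Big)-e^{\sigma^2/2-s}\,\Phi\Big(\frac s\sigma-\sigma\Big)\Big].$$

These results limit two observations in [6]. First, [6] notes that at high SNR, stronger correlation helps when the LoS follows the least eigenvector. This does not extend to the middle row, where no fully correlated channel is optimal.

Second, the approximation $P_{\rm out}\approx\Phi\big((y-4)/\sqrt{8\mathbf v^\dagger\mathbf T\mathbf v/K}\big)$ of [6] cannot be made uniform in $\mathbf T$. At $y=4-1/(K+1)$ it tends to zero with $\mathbf v^\dagger\mathbf T\mathbf v$. By (3), the true outage there is at least $1/2-o(1)$ for every $\mathbf T$ as $K\to\infty$.

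## IV. Conclusion

For a rank-1 LoS, at least two antennas at each end and $K\ge K_0$, full transmit correlation along the LoS minimizes the MIMO-MRC outage at every threshold with $s\ge1+\eta_K$. The constant $1$ is best possible. We have not evaluated $C$ and $K_0$. For $0<s<1$ the least outage was found only in the limit of large $K$, and its exact value for $1\le s<1+\eta_K$ remains open.

## Appendix A: Sums of Non-Central Gamma Variables

For an integer $\nu\ge1$ and $t,\mu\ge0$, let $S_\nu(t,\mu)$ denote $\|\sqrt\mu\,\mathbf e_1+\sqrt t\,\boldsymbol\xi\|^2$ with $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I_\nu)$. Its Laplace transform is $(1+tw)^{-\nu}e^{-\mu w/(1+tw)}$.

Consider a finite independent sum $Y=\sum_jS_{\nu_j}(t_j,a_j)$ with some $t_j>0$, and let $f$ be its density. Fix $x>\sum_{j:t_j=0}a_j$ and define

$$g(u)=\frac{\mathbb Ef(x-u\Gamma_1)}{f(x)},\qquad g_j=g(t_j),\qquad g_j'=g'(t_j).$$

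We write $g[t,t']$ for the divided difference, which equals $g'(t)$ when $t=t'$. The product $t_jg_j'$ is read as zero when $t_j=0$.

**Lemma 1.**

*(a) The function $1/g$ is convex on $[0,\infty)$, $g(0)=1$, and $ug(u)$ is increasing. Also $g(u)\le2$ for $u\le\frac12\max_jt_j$.*

*(b) The tail $P=\Pr(Y>x)$ is continuously differentiable in the $a_j$, in the positive $t_j$, and in those $t_j$ whose $a_j$ is held at zero. With one-sided derivatives at zero,*

$$\frac{\partial P}{\partial a_j}=f(x)g_j,\qquad\frac{\partial P}{\partial t_j}=f(x)(\nu_jg_j+a_jg_j').$$

*(c) We have $x=\sum_j\big[t_j(\nu_jg_j+a_jg_j')+a_jg_j\big]$.*

*(d) Suppose that $a_i=ap_i$ for $i\le m$, where $\sum_{i\le m}p_i=1$. Put $\bar g=\sum_{i\le m}p_ig_i$. Then*

$$a(\bar g-1)\le\sum_{i\le m,\ t_i>0}p_it_i\Big(g_i+a\sum_{j\le m}p_j\,g[t_i,t_j]\Big).$$

*Proof:* (a) For $t>0$, the density of $S_\nu(t,\mu)$ at $y>0$ is proportional to $y^{\nu-1}e^{-y/t}\,{}_0F_1(\nu;\mu y/t^2)$. For $\mu>0$, the Bessel product formula [12, Ch. 15] writes the last factor as $\prod_k(1+y/y_k)$ with $y_k>0$. So each such density is log-concave, and so is their convolution $f$.

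Put $\Lambda(w)=\int_0^\infty f(x-y)e^{-wy}\,dy$. A variable $U\ge0$ with a log-concave density satisfies $\mathbb EU^2\le2(\mathbb EU)^2$ [13]. Hence $\Lambda\Lambda''\le2\Lambda'^2$, which says that $1/\Lambda$ is convex. Therefore $1/g(u)=f(x)\,u/\Lambda(1/u)$ is convex, being a perspective of a convex function. It is continuous at zero by dominated convergence. The same formula shows that $ug(u)$ increases.

If $t_j>0$, then $Y$ has an independent summand $t_j\Gamma_1$, so $e^{y/t_j}f(y)$ is nondecreasing. This gives $g(u)\le(1-u/t_j)^{-1}$ for $u<t_j$.

(b) Let $L$ be the Laplace transform of $Y$, and put $R_j=(1+t_jw)^{-1}$. The tail has transform $(1-L)/w$. Its derivatives in $a_j$ and $t_j$ are, respectively,

$$LR_j\qquad\text{and}\qquad\nu_jLR_j+a_jL\,\partial R_j/\partial t_j,$$

where $t_j\,\partial R_j/\partial t_j=R_j^2-R_j$.

Multiplying by $R_j$ corresponds to adding an independent $t_j\Gamma_1$. The resulting densities are jointly continuous in the parameters and in the argument near $x$. Indeed, each is the convolution of a bounded density, continuous away from the origin, with a law that has no atom near $x$. Integrating in the parameter and inverting the transforms proves (b).

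(c) Invert $-L'=L\sum_j(\nu_jt_jR_j+a_jR_j^2)$ at $x$.

(d) Let $\zeta_i\sim\mathcal{CN}(\sqrt{ap_i},t_i)$ be the first coordinate of the vector defining the $i$th summand. Under the weight $e^{-wY}$, the $\zeta_i$ stay independent, with means $\sqrt{ap_i}R_i$ and variances $t_iR_i$. Thus

$$\mathbb E\Big[\Big|\sum_i\sqrt{p_i}\,\zeta_i-\sqrt a\Big|^2e^{-wY}\Big]=L\Big[\sum_ip_it_iR_i+a\Big(\sum_ip_iR_i-1\Big)^2\Big].$$

This is the transform of a nonnegative measure, so its inverse at $x$ is nonnegative. By partial fractions, $LR_iR_j$ inverts to $f(x)(g_j+t_ig[t_i,t_j])$, where the second term is absent if $t_i=0$. Substitution gives (d). ∎

## Appendix B: Proof of Theorem 1

We solve two optimization problems for quadratic forms and then return to $\lambda_{\max}$. Write $S=S_n(1,a)$, whose c.d.f. is the right side of (2). For $0\le\varepsilon\le1$, consider the compact parameter set

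$$p_i,t_i\ge0,\qquad\sum_{i=1}^mp_i=1,\qquad\sum_{i=1}^mt_i+\varepsilon\tau=1+\varepsilon,\qquad\tau:=\sum_ip_it_i. \tag{4}$$

On this set $\tau\le1$, and we again put $\delta=1-\tau$. We have $\tau=1$ exactly when $p_j=t_j=1$ for one index and all other parameters vanish.

In both problems, merging the weights $p_i$ of indices with equal $t_i$ changes neither $\tau$ nor the law. We may therefore assume that the $t_i$ are distinct on the support of $p$. If $\tau<1$, one of two cases occurs.

* **Case I.** Some index $j$ has $t_j>0$ and $p_j=0$.
* **Case II.** Every index with positive $t_j$ lies in the support, and the support has at least two elements. In this case $i$ and $j$ denote the support indices with the least and greatest $t$.

We vary all the $p_i$ but only the positive $t_i$. The gradients of the active constraints are then independent, so the Kuhn–Tucker conditions hold at a maximizer.

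The first problem concerns the trace and handles large thresholds.

**Lemma 2.** *Let $K\ge2$, $s>n+2$ and $\varepsilon=0$. Every maximizer of $\Pr\big(\sum_iS_n(t_i,ap_i)>x\big)$ over (4) has $\tau=1$.*

*Proof:* By Lemma 1(b), there are multipliers $\alpha,\beta$ such that $ng_l+ap_lg_l'=\alpha$ when $t_l>0$, and $g_l\le\beta$ with equality when $p_l>0$.

Suppose that $\tau<1$. In Case I, $\alpha=ng_j\le n\beta$. In Case II we have $g_i=g_j$, so convexity of $1/g$ gives $g_j'\le0$, and again $\alpha\le n\beta$. Parts (c) and (d) of Lemma 1 now yield

$$x=\alpha+a\beta\le(a+n)\beta,\qquad a(\beta-1)\le\tau\big(\alpha-(n-1)\beta\big)\le\beta.$$

Since $a\ge n+2$, it follows that $x\le a(a+n)/(a-1)\le a+n+2$, a contradiction. ∎

The second problem is the one produced by (1). In it, the same parameter $\tau$ controls both the fluctuation of the first row and the useful power of the other rows. Define

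$$Y_\varepsilon=\sum_{i=1}^mS_1(t_i,ap_i)+\theta\,\Gamma_{n-1}+\varepsilon\delta,\qquad\theta=\tau(1+\varepsilon\delta),$$

with independent summands. When $\tau=1$, this has the law of $S$.

**Lemma 3.** *There are absolute constants $\varepsilon_0,C_1>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $K\ge1/\varepsilon$ and $1+C_1\varepsilon<s\le3n$, then $\Pr(Y_\varepsilon>x)\le\Pr(S>x)$ throughout (4).*

*Proof:* Take $\varepsilon_0\le1/10$ and $1\le s\le3n$, so that $1+x\le2a$. Suppose that a maximizer has $\tau<1$. We shall show that $s\le1+O(\varepsilon)$, which proves the lemma.

*Step 1: optimality conditions.* Apply Lemma 1 to $Y_\varepsilon$, whose deterministic part is at most $a+\varepsilon<x$. Let $f(x)\alpha$ be the multiplier of the constraint on $\sum_it_i+\varepsilon\tau$, and put

$$\kappa=(n-1)g(\theta),\qquad\omega=\kappa(1+\varepsilon-2\varepsilon\tau)-\varepsilon(1+\alpha).$$

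Here $1+\varepsilon-2\varepsilon\tau=d\theta/d\tau$, so $\omega$ collects all the dependence through $\tau$. The Kuhn–Tucker conditions are

$$g_l+p_l(ag_l'+\omega)=\alpha\quad\text{if }t_l>0, \tag{5}$$

$$ag_l+\omega t_l\le a\bar g+\omega\tau,\quad\text{with equality if }p_l>0. \tag{6}$$

Lemma 1(c) and (5) give $x=\alpha(1+\varepsilon\delta)-\omega\tau+a\bar g+\kappa\theta+\varepsilon\delta$. This simplifies to

$$s=(1+\varepsilon)\alpha+\varepsilon+\varepsilon\kappa\tau^2+a(\bar g-1). \tag{7}$$

By (6), $g[t_k,t_l]=-\omega/a$ for distinct support indices $k,l$. Hence Lemma 1(d) and (5) give

$$a(\bar g-1)\le\tau(\alpha-\omega). \tag{8}$$

Combining (7) and (8),

$$s\le(1+\tau)\big((1+\varepsilon)\alpha+\varepsilon\big)-(1-2\varepsilon)\kappa\tau. \tag{9}$$

Since $s\ge1$, (9) gives $\alpha>0$, while (7) gives $\alpha\le x$. We also have $\omega\ge-\varepsilon(1+\alpha)$, $t_l\le2$ and $a\ge2/\varepsilon$. So (6) and (8) imply, for every $l$,

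$$g_l\le1+\frac{\alpha-\omega t_l}a\le1+\varepsilon(1+\alpha). \tag{10}$$

*Step 2: an upper bound on $\alpha$.* We claim that

$$\alpha\le1+O(\varepsilon)(1+\kappa\tau). \tag{11}$$

In Case I, $\alpha=g_j$, and (10) proves the claim.

In Case II, (6) gives $g_i-g_j=\omega(t_j-t_i)/a$. Convexity of $1/g$ then gives

$$-\frac{g_j'}{g_j^2}\ge\frac{1/g_j-1/g_i}{t_j-t_i}=\frac{\omega}{ag_ig_j}.$$

Insert this in (5) and use $p_jt_j\le\tau$ to obtain

$$\alpha\le g_j+p_j\omega\Big(1-\frac{g_j}{g_i}\Big)\le g_j+\frac{\tau\omega^2}{ag_i}. \tag{12}$$

Suppose first that $\omega\le0$. Then $g_j\ge g_i$, so convexity of $1/g$ forces $g_i\ge g(0)=1$. Moreover,

$$\omega^2/a\le\varepsilon^2(1+\alpha)^2/a\le2\varepsilon^2(1+\alpha).$$

Now (10) and (12) give $\alpha\le1+(\varepsilon+2\varepsilon^2)(1+\alpha)$, which proves (11).

Suppose next that $\omega>0$. Then $g_j\le1+\alpha/a\le3$. Lemma 1(a) bounds $g(\theta)$ in each of three ranges.

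* If $\theta\le t_j/2$, then $g(\theta)\le2$.
* If $t_j/2<\theta\le t_j$, then $g(\theta)\le t_jg_j/\theta\le2g_j$.
* If $\theta>t_j$, then $g(\theta)\le g_j$, because $1/g$ is convex and $g_i>g_j$.

Thus $\kappa\le6n$ and $\omega\le2\kappa=O(n)$. The first inequality in (12) gives $\alpha\le g_j+\omega=O(n)$. Since $n/a\le\varepsilon$, (6) and (7) yield $g_i\ge\bar g\ge1-O(\varepsilon)$, which is at least $1/2$ if $\varepsilon_0$ is small. The second inequality in (12) now gives

$$\alpha\le1+\frac\alpha a+\frac{2\tau\omega^2}a\le1+O(\varepsilon)+O(\varepsilon)\kappa\tau.$$

This completes the proof of (11).

*Step 3: a lower bound on $\kappa$.* We claim that

$$\kappa\tau\ge(1-O(\varepsilon))\tau. \tag{13}$$

We may assume that $\tau>0$ and $\kappa<1$. Then $\alpha$ and $|\omega|$ are $O(1)$ by (11). Equation (7) gives $\bar g\ge1-O(\varepsilon)$, and (6) gives $g_l\ge1-O(\varepsilon)$ on the support of $p$. By convexity,

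$$1/g(\tau)\le\sum_lp_l/g_l\le1+O(\varepsilon).$$

Since $\tau\le\theta\le(1+\varepsilon)\tau$ and $ug(u)$ increases, $g(\theta)\ge1-O(\varepsilon)$. As $n\ge2$, we have $\kappa\ge g(\theta)$, and (13) follows.

Finally, substitute (11) and then (13) into (9). For small $\varepsilon_0$ this gives

$$s\le1+\tau+O(\varepsilon)-(1-O(\varepsilon))\kappa\tau\le1+O(\varepsilon).\qquad∎$$

We next compare $\lambda_{\max}$ with a quadratic form. The error must be proportional to $\delta$, because (2) is an equality at $\delta=0$.

**Lemma 4.** *In the notation of Section II, let $0<\varepsilon\le1$, $\delta>0$ and $V=r^2+(1+\varepsilon)b^2+(1+\varepsilon\delta)c^2$. Then*

$$\Pr(\lambda_{\max}>x)\le\Pr(V>x)+2^{n+2}\delta\,e^{-\varepsilon^2a/256}.$$

*Proof:* Put $D=\varepsilon^2a/64$ and define the events

$$\mathcal B_1=\{d^2>D\delta\},\qquad\mathcal B_2=\{|h_1-\sqrt a|^2>a/4\}.$$

Outside their union, $\rho\le\varepsilon\sqrt\delta/4$. Then $4\rho bc\le\frac\varepsilon2(b^2+\delta c^2)$ and $2\rho^2\le\varepsilon\delta/2$, so (1) gives $\lambda_{\max}\le V$. In all cases, $\lambda_{\max}\le\operatorname{tr}\mathbf W\le V+d^2$. It therefore suffices to bound the probability of $\mathcal A\cap(\mathcal B_1\cup\mathcal B_2)$, where $\mathcal A=\{x-d^2<V\le x\}$.

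The variable $d^2/\delta$ is a convex combination of $\Gamma_{n-1}$ variables. Jensen's inequality gives $\mathbb Ee^{d^2/(2\delta)}\le2^{n-1}$. Hence $\Pr(\mathcal B_1)\le2^{n-1}e^{-D/2}$, and also $\Pr(\mathcal B_2)\le e^{-a/4}$. These two bounds suffice when $\delta\ge1/2$.

Let $\delta<1/2$ and condition on rows $2,\dots,n$. The covariance of $(h_1,\sqrt{1+\varepsilon}\,\mathbf h_\perp)$ has an eigenvalue $t\ge\tau>1/2$. The density of $S_1(t,\mu)$ is at most $1/t$, so the conditional density of $V$ is at most $2$. Using $u\mathbf 1_{\{u>D\}}\le2e^{u/2-D/4}$, we obtain

$$\Pr(\mathcal A\cap\mathcal B_1)\le2\,\mathbb E[d^2;\mathcal B_1]\le2^{n+1}\delta e^{-D/4}.$$

For the other event, use $\mathbf 1_{\mathcal B_2}\le e^{-a/8}e^{|h_1-\sqrt a|^2/2}$. The weight $e^{|h_1-\sqrt a|^2/2}$ has mean at most $2$. After normalization it leaves the first row Gaussian and increases the variance of $h_1$, so the density bound still applies. Therefore

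$$\Pr(\mathcal A\cap\mathcal B_2)\le4e^{-a/8}\,\mathbb Ed^2=4(n-1)\delta e^{-a/8}\le2^{n+1}\delta e^{-D/4}.$$

Adding the two bounds proves the lemma. ∎

*Completion of the proof.* If $\delta=0$, then $\boldsymbol\Psi=\mathbf v\mathbf v^\dagger$ and $\lambda_{\max}$ has the law of $S$. Let $\delta>0$. We must show that $\Pr(\lambda_{\max}>x)<\Pr(S>x)$.

Diagonalizing $\boldsymbol\Psi$ puts $\operatorname{tr}\mathbf W$ in the form of Lemma 2, with the same $\tau$. This settles the case $s>n+2$, $K\ge2$.

For $1+\eta_K\le s\le n+2$, take $\varepsilon=32\sqrt{(\log K)/K}$ and $C=33C_1$. For large $K_0$ we have $1/K\le\varepsilon\le\varepsilon_0$.

The covariance of $(h_1,\sqrt{1+\varepsilon}\,\mathbf h_\perp)$ has first diagonal entry $\tau$ and trace $1+\varepsilon\delta$. Let $t_i$ be its eigenvalues, and let $p_i$ be the squared moduli of the first entries of its eigenvectors. These satisfy (4), and $V+\varepsilon\delta$ has the law of $Y_\varepsilon$. Since $s+\varepsilon\delta\le3n$, Lemma 3 applies at the threshold $x+\varepsilon\delta$. Together with Lemma 4, it gives

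$$\Pr(\lambda_{\max}>x)\le\Pr(S>x+\varepsilon\delta)+2^{n+2}\delta K^{-4n}. \tag{14}$$

The density of $S$ is $\sum_k\pi_ke^{-y}y^{n+k-1}/(n+k-1)!$, where $\pi_k=e^{-a}a^k/k!$. For $a\le y\le a+n+3$, the term $k=\lfloor a\rfloor$ is at least $e^{-n-3}2^{-n}\pi_k^2$. By Stirling's formula this is at least $e^{-2n}/(C_2a)$. So (14) implies

$$\Pr(S>x)-\Pr(\lambda_{\max}>x)\ge\delta\Big(\frac{e^{-2n}}{C_2nK^2}-2^{n+2}K^{-4n}\Big).$$

The right side is positive for all $n\ge2$ once $K$ exceeds an absolute constant. ∎

## Appendix C: Proof of Theorem 2

(i) Take $\boldsymbol\Psi=(\mathbf I-\mathbf v\mathbf v^\dagger)/(m-1)$. Then $\lambda_{\max}\ge r^2+b^2$, which has the law of $a+\Gamma_{m-1}/(m-1)$. Both claims follow, the second by Chernoff's inequality.

(ii) *Possible limits.* Consider any sequence of matrices $\boldsymbol\Psi$ as $K\to\infty$. Pass to a subsequence on which $a\tau$ converges in $[0,\infty]$.

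Since $r^2+b^2\le\lambda_{\max}\le\operatorname{tr}\mathbf W$, the difference $\lambda_{\max}-a-2\sqrt a\,\Re(h_1-\sqrt a)$ is bounded in probability. If $a\tau\to\infty$, it follows that $F_{\boldsymbol\Psi}(a+s)\to1/2$.

Otherwise $\tau\to0$, so $c$ and $\rho$ tend to zero in probability. By (1), so does $\lambda_{\max}-r^2-b^2$. Diagonalize the covariance of $\mathbf h_\perp$ and regress $h_1$ on $\mathbf h_\perp$. Along a further subsequence, $\lambda_{\max}-a$ converges in law to

$$Y=\sigma N+\sum_{i=1}^{m-1}\big(t_i|\xi_i|^2+2\mu_i\Re\xi_i\big),\qquad\sum_it_i=1.$$

Here the $\xi_i$ are independent $\mathcal{CN}(0,1)$ variables and $\sigma,t_i,\mu_i\ge0$. Every such law is continuous.

*The best limit.* The probability $\Pr(Y\le s)$ is continuous in the parameters and tends to $1/2$ as $\sigma^2+\sum_i\mu_i^2\to\infty$. When all $\mu_i=0$, it equals

$$\frac12+\frac{s-1}{\sigma\sqrt{2\pi}}+O(\sigma^{-3}),$$

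which is below $1/2$ for large $\sigma$. So its minimum is attained and is less than $1/2$.

At a minimizer, absorb the terms with $t_i=0$ into $\sigma N$. Then $Y=\sigma N+\sum_i\big(S_1(t_i,a_i)-a_i\big)$, where $a_i=\mu_i^2/t_i$ if $t_i>0$ and $a_i=0$ otherwise. Let $f$ be the density of $Y$, which is smooth and positive near $s$.

The derivative of $\Pr(Y\le s)$ in $\sigma^2$ is $f'(s)/2$, so $f'(s)\ge0$. By log-concavity, $f$ is nondecreasing on $(-\infty,s]$. Hence $g(u)=\mathbb Ef(s-u\Gamma_1)/f(s)$ is strictly decreasing.

The formulas of Lemma 1(b) persist under convolution with $\sigma N$. The derivative of $\Pr(Y\le s)$ in $a_i$ is thus $f(s)(1-g(t_i))$, which is positive when $t_i>0$. So every $a_i$ vanishes. The derivative in $t_i$ is then $-f(s)g(t_i)$, and strict monotonicity forces $t_i=1/(m-1)$ for all $i$. The minimum is therefore $\ell_m(s)$.

This proves $\liminf F_*(a+s)\ge\ell_m(s)$. For the matching upper bound, take a minimizing $\sigma$ and put

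$$\boldsymbol\Psi=\operatorname{diag}\Big\{\tau,\frac\delta{m-1},\dots,\frac\delta{m-1}\Big\},\qquad\tau=\frac{\sigma^2}{2a}.$$

Finally, let $m=2$. A minimizer cannot have $\sigma=0$, since then $f'(s)=-e^{-s}<0$. Every subsequential limit arising from optimal matrices thus has $0<\sigma<\infty$ and $\mu_1=0$. Along such a subsequence, $2a\det\boldsymbol\Psi\to\sigma^2$. As $\operatorname{tr}\boldsymbol\Psi=1$, the least eigenvalue is of exact order $1/K$. ∎

## References

[1] M. Kang and M.-S. Alouini, "Largest eigenvalue of complex Wishart matrices and performance analysis of MIMO MRC systems," *IEEE J. Sel. Areas Commun.*, vol. 21, 2003.

[2] S. Jin, M. R. McKay, X. Gao, and I. B. Collings, "MIMO multichannel beamforming: SER and outage using new eigenvalue distributions of complex noncentral Wishart matrices," arXiv:cs/0611007.

[3] M. R. McKay, A. J. Grant, and I. B. Collings, "Performance analysis of MIMO-MRC in double-correlated Rayleigh environments," *IEEE Trans. Commun.*, vol. 55, 2007.

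[4] P. Dharmawansa and M. R. McKay, "Extreme eigenvalue distributions of some complex correlated non-central Wishart and gamma-Wishart random matrices," arXiv:1101.1001.

[5] Y. Wu, R. H. Y. Louie, and M. R. McKay, "Asymptotic outage probability of MIMO-MRC systems in double-correlated Rician environments," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[6] P. Dharmawansa, K. Kahatapitiya, S. Atapattu, and C. Tellambura, "Outage analysis of 2×2 MIMO-MRC in correlated Rician fading," arXiv:1811.06712.

[7] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Related Fields*, vol. 126, pp. 184–202, 2003.

[8] E. Abbe, S.-L. Huang, and E. Telatar, "Proof of the outage probability conjecture for MISO channels," arXiv:1103.5478.

[9] E. Bouton, N. Ksairi, P. Ciblat, P. Bianchi, and W. Hachem, "On the outage probability optimization in MISO Rician channels," in *Proc. IEEE WiMob*, 2009.

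[10] F. Roosta-Khorasani and G. J. Székely, "Schur properties of convolutions of gamma random variables," arXiv:1601.04731.

[11] P. Dharmawansa, B. Nadler, and O. Shwartz, "Roy's largest root under rank-one alternatives: The complex valued case and applications," arXiv:1411.4226.

[12] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

[13] S. Karlin, F. Proschan, and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, vol. 11, 1961.
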